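\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\eqdr}{\stackrel{\mathrm{D}}{=}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}

\title{Beta Products and Infinite Divisibility for the Limit Laws of
Generalised Poisson-Dirichlet Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
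The species sampling model $\PD_\alpha^{(r)}$, $0<\alpha<1$, $r>0$, is obtained, when $r$ is an integer, by removing the $r$ largest jumps of an $\alpha$-stable subordinator. The number of species in a sample of size $n$, divided by $n^\alpha$, has a limit $K(\alpha,r)$ whose density is known as an integral of truncated stable densities. We prove that $K(\alpha,r)$ is distributed as a normalised infinite product of independent beta random variables. The parameters are given by the zeros of an entire function, which we show to be real and more than one unit apart. It follows that $K(\alpha,r)$ is also the limit in distribution of an urn scheme of Pitman-Yor type, and that the normal variance mixture which arises as the limit of a fixed number of centred and normed components of the frequency spectrum is infinitely divisible, indeed self-decomposable. Further, $K(\alpha,r)$ is unimodal, all its negative powers are infinitely divisible, and $K(\alpha,r)/\EE K(\alpha,r)$ decreases with $r$ in the convex order.
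\end{abstract}

\section{Introduction}\label{intro}

\citet{Kingman1975} obtained the random discrete distribution $\PD_\alpha$, $0<\alpha<1$, from the jumps of an $\alpha$-stable subordinator. It has been given a second parameter in two ways. \citet{PY1997} tilt the subordinator by a power of its total mass, which produces $\PD(\alpha,\theta)$. \citet{IM2017} discard the $r$ largest jumps, which produces $\PD_\alpha^{(r)}$, a model that makes sense for every real $r>0$.

In a sample of size $n\in\N=\{1,2,\ldots\}$ from one of these models, let $K_n$ count the species and let $M_{jn}$ count those seen exactly $j$ times. Put $q_j=\alpha\Gamma(j-\alpha)/(j!\,\Gamma(1-\alpha))$ and fix $J\in\N$. \citet{MS2023} (hereafter, ``MS'') show that in all three models
\begin{equation}\label{MSlim}
\Big(n^{\alpha/2}\Big(\frac{M_{jn}}{K_n}-q_j\Big)_{1\le j\le J},\ \frac{K_n}{n^\alpha}\Big)
\stackrel{\mathrm{D}}{\longrightarrow}(\bfM,K),
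\end{equation}
where $\sqrt K\,\bfM$ is $N(\mathbf 0,\bfQ)$ and independent of $K$, for a matrix $\bfQ$ depending only on $\alpha$ and $J$. So the three limits differ only through the law of $K$. We write $K(\alpha,r)$ and $\bfM(\alpha,r)$ for the limits under $\PD_\alpha^{(r)}$, with $r=0$ standing for $\PD_\alpha$.

Under $\PD_\alpha$ and $\PD(\alpha,\theta)$ the law of $K$ is Mittag-Leffler or tilted Mittag-Leffler, and it has a simple structure. The sequence $(K_n)$ is an urn process, the moments of $K$ are ratios of gamma functions, and $K$ is an infinite product of independent beta variables. Under $\PD_\alpha^{(r)}$ the density of $K$ is an integral, over the truncation level, of densities of truncated stable subordinators \citep{IMS2021}. MS evaluate part of that integral and leave the rest to a recursion. This raises a question. \emph{Does trimming destroy the beta product structure, or only hide it? In particular, is the limit law of the frequency spectrum in \eqref{MSlim} infinitely divisible when $r>0$?}

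We show that the structure survives for every $\alpha\in(0,1)$ and $r>0$. The arithmetic progression which supplies the beta parameters for $\PD(\alpha,\theta)$ is replaced by the sequence of zeros of an entire function. For such a sequence to define beta variables, the zeros must be real and more than one unit apart. Proving this is the main work.

Section \ref{s2} contains the product representation and Section \ref{s3} the corresponding urn scheme. In Section \ref{s4} we deduce that $\bfM(\alpha,r)$ is self-decomposable, and treat the powers of $K(\alpha,r)$. Section \ref{s5} compares different values of $r$. Earlier work is discussed in Section \ref{s6}, and two lemmas are proved in the Appendix.

\section{A Beta Product for $K(\alpha,r)$}\label{s2}

Fix $\alpha\in(0,1)$, put $c=\Gamma(1-\alpha)$, and introduce the entire function
\begin{equation}\label{Psi}
\Psi(u)=1+\alpha\int_0^1(1-e^{-uz})z^{-\alpha-1}\rmd z.
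\end{equation}
Let $\Gamma_r$ be a Gamma$(r,1)$ random variable. Given $\Gamma_r$, let $\Delta_1>\Delta_2>\cdots$ be the points of a Poisson process on $(0,1)$ with intensity $\Gamma_r\,\alpha z^{-\alpha-1}\rmd z$, and let $T_r=\sum_i\Delta_i$. Then $(\Delta_i/T_r)_{i\ge1}$ has distribution $\PD_\alpha^{(r)}$ \citep[Sect.~5]{IM2017}, and
\begin{equation}\label{LT}
\EE\big(e^{-uT_r}\mid\Gamma_r\big)=e^{-\Gamma_r(\Psi(u)-1)}.
\end{equation}
If ranked frequencies $P_i$ satisfy $c\,iP_i^\alpha\to K\in(0,\infty)$ a.s., then $K_n/n^\alpha\to K$ a.s.\ \citep[Sect.~6.1]{Pitman2003}. Here $i\Delta_i^\alpha\to\Gamma_r$ a.s., so
\begin{equation}\label{Kdef}
K(\alpha,r)=c\,\Gamma_r\,T_r^{-\alpha}.
\end{equation}
Define functions $H_r$ and $\Lambda_r$ on $(0,\infty)$ by
\begin{equation}\label{Hdef}
\EE K(\alpha,r)^p=\frac{\Gamma(r+1+p)}{\Gamma(r+1)}\,H_r(\alpha p),
\qquad \Lambda_r(s)=\Gamma(1+s)H_r(s).
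\end{equation}
The Mittag-Leffler moments are $\Gamma(1+p)/\Gamma(1+\alpha p)$, so $\Lambda_0\equiv1$.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $r>0$.

Part (i)\ The function $H_r$ extends to an entire function whose zeros are all real and simple. Write them as $-\alpha z_1>-\alpha z_2>\cdots$ and put $z_0=r$. Then, for each $k\in\N$,
\begin{equation}\label{gaps}
z_k-z_{k-1}>1\qquad\text{and}\qquad \frac k\alpha<z_k<r+\frac k\alpha,
\end{equation}
and $z_k-r$ is a strictly decreasing function of $r$.

Part (ii)\ For $p\ge0$,
\begin{equation}\label{mom}
\EE K(\alpha,r)^p=\frac{\Gamma(r+1+p)}{\Gamma(r+1)}\,
\lim_{n\to\infty}n^{-\alpha p}\prod_{k=1}^{n-1}\Big(1+\frac p{z_k}\Big).
\end{equation}

Part (iii)\ Let $B_1,B_2,\ldots$ be independent, with $B_k$ distributed as ${\rm Beta}(z_{k-1}+1,\,z_k-z_{k-1}-1)$. Then
\begin{equation}\label{betaprod}
K(\alpha,r)\eqdr\lim_{n\to\infty}\frac{n^{1-\alpha}}{\alpha}\,B_1B_2\cdots B_n,
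\end{equation}
where the limit exists almost surely.
\end{theorem}

\noindent{\bf Remark.}\
Formulae \eqref{mom} and \eqref{betaprod} hold for $\PD_\alpha$ with $r=0$ and $z_k=k/\alpha$, and for $\PD(\alpha,\theta)$ with $r=\theta/\alpha$ and $z_k=r+k/\alpha$. By \eqref{gaps}, the parameters of the trimmed model lie strictly between these two progressions. The gap $1$ in \eqref{gaps} is exactly what Part (iii) needs. No larger constant works for all $\alpha$, since $z_1-z_0<1/\alpha$.

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}\
We first construct a well separated sequence of real zeros, and then show that the growth of $H_r$ leaves no room for any others. The two lemmas needed for this are proved in the Appendix.

\begin{lemma}\label{growth}
For $r>0$, $H_r$ extends to an entire function of order at most $1$, real on $\R$, with $H_r(0)=1$. We have
\begin{equation}\label{realasy}
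\Lambda_r(s)\asymp(\log s)^{-\alpha r}\ \text{ as } s\to+\infty,
\qquad\text{and}\qquad \lim_{r\downarrow0}\Lambda_r(1)=1.
\end{equation}
There is a constant $C=C(\alpha,r)$ such that, for $R=\frac52,\frac72,\ldots$ and $|\phi|\le\pi$,
\begin{equation}\label{circ}
|\Lambda_r(Re^{\rmi\phi})|\le C(\log R)^{\alpha r}\min\big(R,(\pi-|\phi|)^{-1}\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{curves}
There are real functions $X_k(r,m)$, $k\in\N$, defined for $r>0$ and $m>k$, with the following properties.

(a) $X_k$ is continuous in $m$ and strictly increasing in $r$.

(b) $X_k(r,m)<0$ when $m$ is close enough to $k$, and also whenever $\alpha(r+m)\le k$.

(c) $X_k(r,m)>0$ if $r<1$ and $\alpha(r+m)=k+1$.

(d) If $X_k(r,m)=0$, then $H_r(-\alpha(r+m))=0$.

(e) If $X_k(r,m)=0$ and $k\ge2$, then $X_{k-1}(r,m-1)>0$.
\end{lemma}

\noindent{\it Construction of the zeros.}\
By (a), (b) and (c), $X_k(r,\cdot)$ starts negative and is positive at some $m<(k+1)/\alpha$. Let $m_k(r)>k$ be its smallest zero. Then
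\[
X_k(r,m)>0\quad\text{implies}\quad m_k(r)<m.
\]
Together with (a), this shows that $m_k(r)$ is strictly decreasing in $r$. Together with (e), it shows that $m_{k-1}(r)<m_k(r)-1$ for $k\ge2$. Put
\[
z_k=r+m_k(r)\qquad\text{and}\qquad\sigma_k=\sigma_k(r)=\alpha z_k.
\]
Since also $m_1(r)>1$, we have $z_k-z_{k-1}>1$ for all $k\in\N$. By (d) the $-\sigma_k$ are distinct zeros of $H_r$, and by (b) and (c)
\begin{equation}\label{crude}
k<\sigma_k(r)<k+1+\alpha r,\qquad\text{with}\quad \sigma_k(r)<k+1\ \text{ if } r<1.
\end{equation}

\smallskip\noindent{\it There are no other zeros.}\
Let $N(t)$ count the zeros of $H_r$ in $|s|\le t$, with multiplicity. Jensen's formula for the meromorphic function $\Lambda_r$ and \eqref{circ} give, as $R\to\infty$ through half-integers,
\[
\int_0^R\frac{N(t)-\lfloor t\rfloor}{t}\,\rmd t
=\frac1{2\pi}\int_{-\pi}^{\pi}\log|\Lambda_r(Re^{\rmi\phi})|\,\rmd\phi
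\le\alpha r\log\log R+O(1).
\]
The points $-\sigma_k$, each counted once, contribute $\lfloor t\rfloor+O(1)$ to $N(t)$. So only finitely many zeros remain. Hadamard's factorisation of $H_r$ and the Weierstrass product for the gamma function now give
\[
\Lambda_r(s)=e^{as}P(s)\Pi_r(s),\qquad
\Pi_r(s):=\prod_{k=1}^\infty\frac{1+s/\sigma_k}{1+s/k},
\]
with $a\in\R$ and a real polynomial $P$ satisfying $P(0)=1$. For $s>0$,
\begin{equation}\label{logPi}
-\log\Pi_r(s)=\sum_{k=1}^\infty\int_k^{\sigma_k}\frac{s\,\rmd t}{t(t+s)}.
\end{equation}
By \eqref{crude} this is $O(\log s)$ as $s\to\infty$, so \eqref{realasy} forces $a=0$.

We prove that $P\equiv1$ by induction on $\lfloor2r\rfloor$. Let $r'=0$ if $r<1$, and $r'=r-\frac12$ otherwise, and put $\sigma_k(0)=k$. Then $\Lambda_{r'}=\Pi_{r'}$, trivially in the first case and by the induction hypothesis in the second. In both cases $\sigma_k(r')\ge k$ and $\sigma_k(r)\le\sigma_k(r')+1$, by \eqref{crude} and the monotonicity of $m_k$. The integrand in \eqref{logPi} is positive and decreasing in $t$, so
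\[
\log\frac{\Pi_{r'}(s)}{\Pi_r(s)}\le\sum_{k=1}^\infty\int_k^{k+1}\frac{s\,\rmd t}{t(t+s)}=\log(1+s).
\]
Hence, by \eqref{realasy},
\[
|P(s)|\le(1+s)\frac{\Lambda_r(s)}{\Lambda_{r'}(s)}
=O\big(s(\log s)^{-\alpha(r-r')}\big)=o(s),\qquad s\to+\infty.
\]
Thus $P\equiv1$, and
\begin{equation}\label{LamPi}
\Lambda_r=\Pi_r .
\end{equation}
So the $-\sigma_k$ are all the zeros of $H_r$, and they are simple.

Every factor of $\Pi_r(1)$ is less than $1$, while $\Pi_r(1)\to1$ as $r\downarrow0$. Hence $\sigma_k(r)\to k$ and $m_k(r)\to k/\alpha$ as $r\downarrow0$. Monotonicity gives $m_k(r)<k/\alpha$, which completes Part (i). Part (ii) follows from \eqref{LamPi} and Euler's formula $1/\Gamma(1+s)=\lim_n n^{-s}\prod_{k<n}(1+s/k)$.

\smallskip\noindent{\it The product.}\
By \eqref{gaps} the $B_k$ are well defined, and their moments telescope:
\begin{align*}
\EE(B_1\cdots B_n)^p
&=\prod_{k=1}^n\frac{\Gamma(z_{k-1}+1+p)\,\Gamma(z_k)}{\Gamma(z_{k-1}+1)\,\Gamma(z_k+p)}\\
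&=\frac{\Gamma(r+1+p)}{\Gamma(r+1)}\,\frac{\Gamma(z_n)}{\Gamma(z_n+p)}\prod_{k=1}^{n-1}\Big(1+\frac p{z_k}\Big).
\end{align*}
Since $\Gamma(z_n)/\Gamma(z_n+p)\sim(\alpha/n)^p$, the moments of the sequence in \eqref{betaprod} converge to \eqref{mom}. Those moments determine the law, because $\Lambda_r\le1$ on $(0,\infty)$ makes the moment generating function of $K(\alpha,r)$ finite. The sequence is a positive martingale multiplied by convergent constants, so it converges almost surely.
\halmos

\section{An Urn Scheme with the Same Limit}\label{s3}

Under $\PD(\alpha,\theta)$, when $k$ species have been found in $n$ draws, the next draw gives a new species with probability $(\theta+\alpha k)/(n+\theta)$. To reproduce the limit law of the trimmed model it is enough to let the $\theta$ in the denominator vary with $n$. Put $\theta_n=\alpha z_n-n$. By \eqref{gaps}, $0<\theta_n<\alpha r$.

\begin{theorem}\label{urn}
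Let $0<\alpha<1$ and $r>0$. Let $(U_n)$ be the Markov chain with $U_1=1$, increments $0$ or $1$, and
\begin{equation}\label{rule}
\PP(U_{n+1}=k+1\mid U_n=k)=\frac{\alpha r+\alpha k}{n+\theta_n},\qquad 1\le k\le n.
\end{equation}
Then $U_n/n^\alpha$ converges almost surely, and the limit is distributed as $K(\alpha,r)$. Moreover
\begin{equation}\label{loglog}
\sum_{k=1}^n\frac{\theta_k}{k}=\alpha r\log\log n+O(1),\qquad n\to\infty.
\end{equation}
\end{theorem}

\noindent{\bf Proof of Theorem \ref{urn}:}\
The RHS of \eqref{rule} equals $(r+k)/z_n$, which is less than $1$ because $z_n>r+n$. For $p\in\N$ let $V_{np}=\Gamma(r+U_n+p)/\Gamma(r+U_n)$. An upward step multiplies $V_{np}$ by $1+p/(r+U_n)$, so
\[
\EE(V_{n+1,p}\mid U_1,\ldots,U_n)=(1+p/z_n)V_{np}.
\]
By \eqref{mom}, $n^{-\alpha p}\,\EE V_{np}\to\EE K(\alpha,r)^p$. Since $V_{np}$ is a monic polynomial of degree $p$ in $U_n$, the moments of $U_n/n^\alpha$ have the same limits. Almost sure convergence follows from the case $p=1$ and the martingale convergence theorem.

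For \eqref{loglog}, take $s=n$ in \eqref{logPi}. The $k$th term is $\theta_k/k+O(k^{-2})+O(n^{-1})$ when $k\le n$, and $O(n/k^2)$ when $k>n$. Now use \eqref{LamPi} and \eqref{realasy}.
\halmos

\section{Infinite Divisibility and Unimodality}\label{s4}

A generalised gamma convolution (GGC) is a weak limit of laws of finite sums of independent gamma variables. The class is closed under weak limits, positive scaling and positive shifts. Its members are self-decomposable, and it contains $1/B$ for every beta variable $B$ \citep{Bondesson1992}. By Theorem 1 of \citet{Bondesson2015}, a product of independent GGC variables is again GGC.

\subsection{The Frequency Spectrum}

\begin{theorem}\label{ID}
Let $0<\alpha<1$, $r>0$ and $J\in\N$. Then $1/K(\alpha,r)$ is GGC, the vector $(\bfM(\alpha,r),1/K(\alpha,r))$ is infinitely divisible on $\R^{J+1}$, and $\bfM(\alpha,r)$ is self-decomposable on $\R^J$.
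\end{theorem}

\noindent{\bf Proof of Theorem \ref{ID}:}\
By \eqref{betaprod}, $1/K(\alpha,r)$ is a limit of scaled products of independent inverse beta variables, so it is GGC. In particular it is the value at time $1$ of a subordinator $(\tau_t)$. Let $\bfW$ be an independent Brownian motion with covariance matrix $\bfQ$. Then $(\bfM(\alpha,r),1/K(\alpha,r))$ has the law of the L\'evy process $(\bfW(\tau_t),\tau_t)$ at time $1$.

For $0<b<1$, self-decomposability of $\tau_1$ gives $\tau_1\eqdr b^2\tau_1+V$, with $V\ge0$ independent of $\tau_1$. By Brownian scaling, $\bfW(\tau_1)\eqdr b\,\bfW(\tau_1)+\bfW'(V)$, where $\bfW'$ is a copy of $\bfW$ and the two summands are independent.
\halmos

\subsection{Powers of $K(\alpha,r)$}

The gaps in \eqref{gaps} yield a second factorisation. It does for the trimmed model what the factorisation of \citet{Kanter1975} does for the stable law. In a mixture of exponential distributions we allow the rate $\infty$, that is, an atom at $0$.

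\begin{theorem}\label{shape}
Let $0<\alpha<1$ and $r>0$.

Part (i)\ We have $-\log K(\alpha,r)\eqdr A+A'$, with $A$ and $A'$ independent. Here $A$ is a mixture of exponentials with rates in $[r+1,\infty]$, and
\[
A'=b+\sum_{j\in\mathcal J}\frac{E_j-1}{r+j}
\]
for some $b\in\R$, an infinite set $\mathcal J\subset\N$, and i.i.d.\ unit exponentials $E_j$.

Part (ii)\ $K(\alpha,r)^q$ has a unimodal density for every nonzero $q<r+1$. In particular $K(\alpha,r)$ is unimodal.

Part (iii)\ $K(\alpha,r)^{-q}$ is infinitely divisible for every $q>0$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{shape}:}\
{\it Part (i)}\ Let $j_k$ be the integer with $r+j_k<z_k\le r+j_k+1$, and put $a_k=r+j_k$. By \eqref{gaps}, $1\le j_1<j_2<\cdots$, and so $r+1\le a_1<z_1\le a_2<z_2\le\cdots$. Because of this interlacing, the coefficients in the partial fraction expansion
\[
\prod_{k=1}^n\frac{1+p/z_k}{1+p/a_k}=w_{0n}+\sum_{k=1}^nw_{kn}\,\frac{a_k}{a_k+p}
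\]
are nonnegative. They sum to $1$. The product converges as $n\to\infty$, since $\sum_k(1/a_k-1/z_k)<\infty$. By compactness of $[r+1,\infty]$, its limit is $\EE e^{-pA}$ for a mixture $A$ of the stated kind.

Let $\mathcal J=\N\setminus\{j_1,j_2,\ldots\}$, which is infinite because $j_k\sim k/\alpha$. Insert \eqref{LamPi} and the Weierstrass products of the gamma functions into \eqref{Hdef}. For some $b\in\R$ this gives
\[
\EE K(\alpha,r)^p=\EE e^{-pA}\times e^{-bp}\prod_{j\in\mathcal J}\frac{e^{p/(r+j)}}{1+p/(r+j)}
=\EE e^{-pA}\,\EE e^{-pA'},\qquad p\ge0.
\]

{\it Part (ii)}\ The variable $A'$ is a nondegenerate limit of sums of independent log-concave variables, so it has a log-concave density. Let $f$ be the density of $A+A'$ and take $q<r+1$. After multiplication by $e^{qx}$, the density of $A'$ remains integrable and log-concave. The law of $A$ becomes a finite measure with a nonincreasing density on $(0,\infty)$ and possibly an atom at $0$. Convolution with a log-concave density preserves unimodality \citep{Ibragimov1956}, so $e^{qx}f(x)$ is unimodal. The density of $K(\alpha,r)^q$ at the point $e^{-qx}$ is $e^{qx}f(x)/|q|$.

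{\it Part (iii)}\ We have $K(\alpha,r)^{-q}\eqdr(1+X)W$, where $X=e^{qA}-1$ and $W=e^{qA'}$. The tail function of $X$ is a mixture of the completely monotone functions $(1+x)^{-a/q}$, so $X$ is a mixture of exponentials. The variable $W$ is GGC, since each $e^{qE_j/(r+j)}$ is an inverse beta variable.

Proposition 2.2 of \citet{Wang2026} states that $(1+X)W$ is infinitely divisible whenever $X$ is a mixture of exponentials and $W$ is an independent GGC. We recall Wang's short argument. By weak closure we may take $W=\sum_iG_i/b_i$, a finite sum with independent unit scale gamma variables $G_i$. Write $X=EY$ with $E$ unit exponential and independent of $Y$. Exponential tilting of the $G_i$ gives
\[
\frac{\EE e^{-s(1+X)W}}{\EE e^{-sW}}=\EE\Big(1+Y\sum_i\frac{sG_i}{b_i+s}\Big)^{-1}.
\]
The RHS is a Stieltjes function tending to $1$ at $0$. So it is the Laplace transform of a mixture of exponentials, and such a mixture is infinitely divisible.
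\halmos

\section{Dependence on $r$}\label{s5}

The last assertion in Part (i) of Theorem \ref{main} lets us compare different amounts of trimming. Recall that $K(\alpha,0)$ is the Mittag-Leffler variable.

\begin{theorem}\label{order}
Let $0<\alpha<1$ and $0\le r<r'$. Then
\[
K(\alpha,r)\eqdr Z\,K(\alpha,r'),
\]
where $Z\in(0,1]$ is independent of $K(\alpha,r')$ and $-\log Z$ is infinitely divisible. Consequently $K(\alpha,r)/\EE K(\alpha,r)$ decreases with $r$ in the convex order.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{order}:}\
Recall that $m_k(r)=z_k-r$, and put $m_k(0)=k/\alpha$. Applying Euler's formula to the gamma functions in \eqref{mom}, we get
\[
\EE K(\alpha,r)^p=\lim_{n\to\infty}n^{(1-\alpha)p}\prod_{k=1}^{n-1}\frac{1+p/(r+m_k(r))}{1+p/(r+k)},\qquad r\ge0.
\]
By Frullani's integral the $k$th factor is $\exp\big(-\int_0^\infty(1-e^{-px})\nu_{kr}(x)\,\rmd x\big)$, where
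\[
\nu_{kr}(x)=x^{-1}e^{-rx}\big(e^{-kx}-e^{-m_k(r)x}\big).
\]
Since $m_k(r)>k$ and $m_k$ is decreasing, $\nu_{kr}\ge\nu_{kr'}$. Monotone convergence gives
\[
\frac{\EE K(\alpha,r)^p}{\EE K(\alpha,r')^p}
=\exp\Big(-\int_0^\infty(1-e^{-px})\sum_{k=1}^\infty\big(\nu_{kr}(x)-\nu_{kr'}(x)\big)\rmd x\Big).
\]
The LHS is positive, so the sum is the L\'evy density of a subordinator. Take $-\log Z$ to be its value at time $1$. The convex ordering follows from Jensen's inequality, conditionally on $K(\alpha,r')$.
\halmos

\section{Discussion}\label{s6}

The closest earlier results concern the untrimmed and tilted laws. Infinite beta products for stable functionals are due to \citet{LS2019}, and the case $r=0$ of \eqref{betaprod} is in Section 3.2 of \citet{BS2016}. The device of combining such a product with Bondesson's theorem, used in Theorem \ref{ID}, comes from those papers. For the corresponding recursion under $\PD(\alpha,\theta)$ see \citet{GH2015} and \citet{James2015}. For $r=0$, \citet{Patie2011} proved that $1/K$ is self-decomposable, \citet{Simon2012} determined which powers of $K$ are unimodal, and the preprint of \citet{Wang2026} shows that all negative powers are infinitely divisible. When $r\in\N$, $K(\alpha,r)^{-1/\alpha}$ is the value at time $1$ of a stable subordinator with its $r$ largest jumps removed. Thus Part (iii) of Theorem \ref{shape} extends Wang's theorem on positive powers from stable to trimmed stable variables.

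In those works the moments are explicit ratios of gamma functions. The same is not available to us, and we have found no earlier factorisation of $K(\alpha,r)$ for $r>0$. Lemma 5.1 of \citet{IM2017} constructs $\PD_\alpha^{(r)}$ from independent beta ratios of successive jumps, but it represents the total mass as an infinite sum of products. For the general correspondence between beta products and urns with a prescribed time dependence, see \citet{PRR2019} and \citet{Senizergues2021}. In Theorem \ref{urn} the law is given first, and the urn has to be found.

The splitting in Part (i) of Theorem \ref{shape} follows an idea of \citet{Simon2015}, developed by \citet{Kwasnicki2020}. Equation \eqref{dde} below is a relative of the differential-difference equations with advanced argument in sieve theory, whose real zeros are also studied through Rolle's theorem; see \citet{Iwaniec1980} and \citet{Wheeler1990}. That vanishing moments force changes of sign is classical \citep{Karlin1968}.

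We do not have a closed form for the $z_k$. The chain \eqref{rule} is shown to match the limit law of $K_n/n^\alpha$, and we make no claim that it matches the law of $K_n$ for finite $n$. Relation \eqref{loglog} suggests that $\theta_n\sim\alpha r/\log n$, which we have not proved.

\section{Appendix: Proofs of Lemmas \ref{growth} and \ref{curves}}\label{app}

Both proofs use the identity
\begin{equation}\label{ode}
\Psi(u)=e^{-u}+\frac u\alpha\Psi'(u)=e^{-u}+u\int_0^1e^{-uz}z^{-\alpha}\rmd z,
\end{equation}
which follows from \eqref{Psi} on integrating by parts. It also shows that $\Psi(u)\sim cu^\alpha$ as $u\to+\infty$.

\subsection{Proof of Lemma \ref{growth}}

Put $\Phi(u)=e^u\Psi(u)$ and $w(u)=c^{1/\alpha}u\,\Psi(u)^{-1/\alpha}$. By \eqref{ode}, $\Phi$ has positive Taylor coefficients, $\Phi(0)=1$, and
\begin{equation}\label{dw}
\frac{\rmd w}{w}=\frac{\rmd u}{u\,\Phi(u)}.
\end{equation}
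So $w$ maps $[0,\infty)$ increasingly onto $[0,1)$, and the inverse $u(w)$ is analytic near each point of $[0,1)$. Let $F(w)=\Psi(u(w))^{-r}$, which decreases from $1$ to $0$. From \eqref{dw}, $-\log w(u)=e^{-u(1+o(1))}$ as $u\to\infty$. Hence
\begin{equation}\label{Fasy}
F(w)\sim c^{-r}\Big(\log\frac1{1-w}\Big)^{-\alpha r},\qquad w\uparrow1.
\end{equation}

Take $p>0$ and $s=\alpha p$. By \eqref{Kdef} and \eqref{LT},
\[
\EE K(\alpha,r)^p=\frac{c^p}{\Gamma(s)}\int_0^\infty u^{s-1}\,\EE\big(\Gamma_r^pe^{-\Gamma_r(\Psi(u)-1)}\big)\rmd u
=\frac{\Gamma(r+p)}{\Gamma(r)\Gamma(s)}\int_0^\infty F(w(u))\,w(u)^s\,\frac{\rmd u}{u}.
\]
We have $\rmd u/u=\rmd w/w-\rmd F/(\alpha rF)$. After an integration by parts, the last integral therefore equals $(1+p/r)\int_0^1F(w)w^{s-1}\rmd w$. Comparing with \eqref{Hdef},
\begin{equation}\label{Lam}
\Lambda_r(s)=s\int_0^1F(w)w^{s-1}\rmd w.
\end{equation}
For $s>1$ this gives
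\[
F(1-s^{-1})(1-s^{-1})^s\le\Lambda_r(s)\le F(1-s^{-1/2})+(1-s^{-1/2})^s,
\]
and the first part of \eqref{realasy} follows from \eqref{Fasy}. The second part follows from \eqref{Lam} by dominated convergence.

Next we continue $F$ to the unit disc. Write $u(w)=\sum_{n\ge1}u_nw^n$ near $0$, where $u_1>0$. By \eqref{dw}, $wu'-u=u(\Phi(u)-1)$. For $n\ge2$ this expresses $(n-1)u_n$ as a polynomial in $u_1,\ldots,u_{n-1}$ with nonnegative coefficients, so all $u_n\ge0$. As $u(w)$ has no singularity on $[0,1)$, Pringsheim's theorem shows that the series converges for $|w|<1$. The function $L(w)=\log\Psi(u(w))$ satisfies $L(0)=0$ and $wL'(w)=\alpha(\Phi(u(w))-1)$. So its Taylor series also has nonnegative coefficients and converges for $|w|<1$. Consequently $F=e^{-rL}=\sum_{n\ge0}F_nw^n$ satisfies
\[
\sum_{n\ge0}|F_n|\rho^n\le e^{rL(\rho)}=1/F(\rho),\qquad 0<\rho<1.
\]
Splitting \eqref{Lam} at $\rho$, we obtain
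\begin{equation}\label{split}
\Lambda_r(s)=s\sum_{n\ge0}\frac{F_n\rho^{n+s}}{n+s}+s\int_\rho^1F(w)w^{s-1}\rmd w.
\end{equation}
This continues $\Lambda_r$ to the whole plane, with at most simple poles at the negative integers and with $\Lambda_r(0)=1$. So $H_r$ is entire and real on $\R$, and $H_r(0)=1$.

Finally take $s=Re^{\rmi\phi}$ as in the lemma, and $\rho=1-1/R$. Then $|w^s|\le4$ for $\rho\le w\le1$, and $|n+s|\ge\max(1/2,\,R(\pi-|\phi|)/\pi)$ for all $n\ge0$. Now \eqref{circ} follows from \eqref{split} and \eqref{Fasy}. Since $1/\Gamma$ has order $1$, \eqref{circ} and the maximum principle show that $H_r$ has order at most $1$.
\halmos

\subsection{Proof of Lemma \ref{curves}}

We express $H_r$ on the negative axis through the value at $x=0$ of a function of a new real variable $x$. The zeros of that function in $x$ can be counted exactly, and they will be the $X_k$.

\medskip\noindent{\it Step 1: The auxiliary functions.}\
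Let $\psi(v)=\Psi(-v)$. On $\R$ this function has a negative derivative and a single zero $v_0>0$. If $0<\gamma<v_0$, then \eqref{Psi} gives
\[
\re\psi(v)\ge\psi(\gamma)>0\quad\text{and}\quad|\psi(v)|\le C(1+|v|)^\alpha
\qquad\text{for }\re v\le\gamma.
\]
So the principal power $\psi(v)^m$ is analytic there. For $m\in\R$ and $\sigma>\max(0,\alpha m)$, define
\begin{equation}\label{gdef}
g_{\sigma,m}(x)=\frac1{2\pi\rmi}\int_{\gamma-\rmi\infty}^{\gamma+\rmi\infty}e^{xv}\,v^{-\sigma-1}\psi(v)^m\,\rmd v,\qquad x\in\R.
\end{equation}
Here $v^{-\sigma-1}\psi(v)^m=O(|v|^{-1-\varepsilon})$ at infinity in $\re v\le\gamma$, for some $\varepsilon>0$. Thus $g_{\sigma,m}(x)$ is real, jointly continuous in $(\sigma,m,x)$, independent of $\gamma$, and bounded by $C_\gamma e^{\gamma x}$ for each $\gamma\in(0,v_0)$. Its two-sided Laplace transform $\int_\R e^{-vx}g_{\sigma,m}(x)\rmd x$ converges absolutely for $0<\re v<v_0$, and equals $v^{-\sigma-1}\psi(v)^m$.

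Put $\ell_m=-m$ if $m\in\{0,1,2,\ldots\}$, and $\ell_m=-\infty$ otherwise. In the first case $g_{\sigma,m}$ vanishes on $(-\infty,\ell_m]$. To see this, move the contour to the right, where $|\psi(v)|\le C(1+|v|)^\alpha e^{\re v}$. \emph{Zeros of $g_{\sigma,m}$ will always be counted in $(\ell_m,\infty)$.}

For $m\le0$, \eqref{LT} gives $\psi(v)^m=\EE e^{vT_{-m}}$ for $v<v_0$, where $T_0=0$. Hence
\begin{equation}\label{base}
g_{\sigma,m}(x)=\EE(x+T_{-m})_+^\sigma/\Gamma(1+\sigma),\qquad m\le0.
\end{equation}

Write $\eta=\sigma-\alpha m>0$. By \eqref{ode}, $v\psi'(v)=\alpha\psi(v)-\alpha e^v$, and so
\begin{equation}\label{tr}
-\big(v^{-\sigma}\psi^m\big)'=\eta\,v^{-\sigma-1}\psi^m+\alpha m\,e^v\,v^{-\sigma-1}\psi^{m-1}.
\end{equation}
Inverting the transforms gives, in the sense of distributions,
\begin{equation}\label{dde}
x\,g_{\sigma,m}'(x)=\eta\,g_{\sigma,m}(x)+\alpha m\,g_{\sigma,m-1}(x+1).
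\end{equation}
The RHS is continuous. So $g_{\sigma,m}$ is $C^1$ away from $0$, and \eqref{dde} holds pointwise there. Integrating \eqref{tr} along $\re v=\gamma$ gives the corresponding relation at $0$:
\begin{equation}\label{at0}
\eta\,g_{\sigma,m}(0)=-\alpha m\,g_{\sigma,m-1}(1).
\end{equation}

\medskip\noindent{\it Step 2: A lower bound for the number of sign changes.}\
Let $m>0$. Suppose that a real function $h$, not a.e.\ zero, has an absolutely convergent two-sided Laplace transform $\widehat h(v)=D(v)\psi(v)^m$ on $(0,v_0)$, with $D$ analytic at $v_0$. Then $h$ changes sign at least $\lceil m\rceil$ times.

Otherwise there is a nonzero polynomial $P$ of degree less than $m$ with $Ph\ge0$ a.e. The derivatives of $\widehat h$ of order less than $m$ tend to $0$ at $v_0$. Hence
\[
\int_\R e^{-vx}P(x)h(x)\,\rmd x=P(-\rmd/\rmd v)\,\widehat h(v)\to0,\qquad v\uparrow v_0.
\]
By Fatou's lemma $Ph=0$ a.e., a contradiction.

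\medskip\noindent{\it Step 3: The exact count.}\
Say that $h$ has \emph{nodes} $a_1>\cdots>a_d$ on $(\ell,\infty)$ if $(-1)^jh>0$ a.e.\ on $(a_{j+1},a_j)$ for $0\le j\le d$, where $a_0=\infty$ and $a_{d+1}=\ell<a_d$. We claim that, for $m>-1$,
\begin{equation}\label{count}
\text{$g_{\sigma,m}$ is locally absolutely continuous, and $g_{\sigma,m}'$ has $\lceil m\rceil$ nodes on $(\ell_m,\infty)$.}
\end{equation}
For $-1<m\le0$ this follows from \eqref{base}, since $T_{-m}$ is unbounded when $m<0$.

Let $m>0$ and $d=\lceil m\rceil$, and assume \eqref{count} for $m-1$. Write $g=g_{\sigma,m}$ and $f(x)=g_{\sigma,m-1}(x+1)$. Then $f'$ has $d-1$ nodes on $(\ell_m,\infty)$, of which $d_-$, say, are negative and $d_+$ are positive. By \eqref{dde}, the function $y(x)=|x|^{1-\eta}g'(x)$ is locally absolutely continuous away from $0$, tends to $0$ as $x\downarrow\ell_m$, and satisfies
\[
y'(x)=\alpha m\,\sgn(x)\,|x|^{-\eta}f'(x)\quad\text{a.e.}
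\]
So $y$ is strictly monotone on each of the intervals cut out by $0$ and the nodes of $f'$. It has at most $d_-$ zeros in $(\ell_m,0)$ and at most $d_++1$ in $(0,\infty)$. Allowing for a change at $0$, $g'$ changes sign at most $d+1$ times. In particular $g$ is continuous, piecewise monotone and $C^1$ away from $0$, so it is locally absolutely continuous.

Near $\ell_m$, both $y'$ and $g'$ have sign $(-1)^d$. Near $+\infty$, $g'$ is positive, for otherwise $g$ would be bounded above, whereas $v\widehat g(v)=v^{-\sigma}\psi(v)^m\to\infty$ as $v\downarrow0$. So the number of sign changes has the parity of $d$, and is at most $d$. By \eqref{dde} the transform of $g'$ converges absolutely on $(0,v_0)$, and it equals $v^{-\sigma}\psi(v)^m$. By Step 2 there are at least $d$ sign changes. This proves \eqref{count}.

\medskip\noindent{\it Step 4: Interlacing.}\
Let $m>0$ and $d=\lceil m\rceil$. Let $h$ be as in Step 2, vanish to the left of $\ell_m$, and have exactly $d$ nodes $a_1>\cdots>a_d$ on $(\ell_m,\infty)$. For $t\ge0$ put
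\[
G_t(x)=\int_0^\infty e^{-ty}h(x-y)\,\rmd y.
\]
The function $e^{tx}G_t(x)$ starts from $0$ at $\ell_m$ and has derivative $e^{tx}h(x)$. So it has no zero in $(\ell_m,a_d]$, it is strictly monotone between nodes, and it does not change sign at a node. But $G_t$ has transform $\widehat h(v)/(v+t)$, so by Step 2 it changes sign at least $d$ times. Therefore it has exactly $d$ zeros, all of them sign changes, one in each of $(a_d,a_{d-1}),\ldots,(a_1,\infty)$. In particular
\begin{equation}\label{Gsign}
(-1)^jG_t(a_j)>0,\qquad 1\le j\le d,\quad t\ge0.
\end{equation}

Take $h=g_{\sigma,m}'$, with nodes $t_j=t_j(\sigma,m)$, and $t=0$. We find that $g_{\sigma,m}$ has exactly $d$ zeros $x_j=x_j(\sigma,m)$, that they are its nodes, and that
\[
x_1>t_1>x_2>t_2>\cdots>x_d>t_d>\ell_m.
\]

For $0<\delta<1$, the fractional integral of $h$ is a positive mixture of the $G_t$:
\[
I^\delta h(x):=\int_0^\infty\frac{y^{\delta-1}}{\Gamma(\delta)}h(x-y)\,\rmd y
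=\frac{\sin\pi\delta}{\pi}\int_0^\infty t^{-\delta}G_t(x)\,\rmd t.
\]
If $h$ is continuous near $x$, then the integrals converge absolutely and $I^\delta h$ is continuous at $x$. So by \eqref{Gsign},
\begin{equation}\label{Isign}
(-1)^jI^\delta h(a_j)>0\quad\text{whenever $h$ is continuous near $a_j$.}
\end{equation}
The transform of $I^\delta h$ is $v^{-\delta}\widehat h(v)$, so $I^\delta g_{\sigma,m}=g_{\sigma+\delta,m}$. This function is positive near $+\infty$ and, by \eqref{Isign}, has sign $(-1)^j$ at $x_j(\sigma,m)$ for each $j$. It therefore has at least $j$ zeros to the right of $x_j(\sigma,m)$. We conclude that
\begin{equation}\label{mono}
x_j(\sigma,m)\ \text{is strictly increasing in }\sigma.
\end{equation}

\medskip\noindent{\it Step 5: Properties (a), (b) and (c).}\
For $k\in\N$, $r>0$ and $m>k$, define
\[
X_k(r,m)=x_{k+1}\big(\alpha(r+m),\,m\big).
\]
By \eqref{mono} this is strictly increasing in $r$.

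Fix $r$ and $m_0>0$, put $d=\lceil m_0\rceil$, and abbreviate $g_m=g_{\alpha(r+m),m}$. Choose a negative point $y_0$ between $\ell_{m_0}$ and the smallest zero of $g_{m_0}$. To the right of $y_0$, choose small disjoint intervals around the $d$ zeros. For $m$ near $m_0$, $g_m$ has the same signs as $g_{m_0}$ at $y_0$ and at the ends of these intervals. So the number of zeros of $g_m$ to the right of $y_0$ is at least $d$, is at most $\lceil m\rceil\le d+1$, and has the parity of $d$. Hence the $d$ largest zeros lie one in each interval, and any further zero is less than $y_0$. This proves the continuity in (a). With $m_0=k$ it also proves the first statement of (b).

Let $P_{k,m}(x)$ be the coefficient of $v^k$ in $e^{xv}\psi(v)^m$. It is a polynomial in $(x,m)$, of degree $k$ in $x$. Closing the contour in \eqref{gdef} to the left shows that
\begin{equation}\label{poly}
g_{k,m}(x)=P_{k,m}(x),\qquad x\ge0,\quad \alpha m<k.
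\end{equation}
Suppose that $\alpha(r+m)\le k$ and $X_k(r,m)\ge0$. Then $x_{k+1}(k,m)\ge0$ by \eqref{mono}, so $P_{k,m}$ has $k+1$ zeros. This is impossible, and (b) is proved.

For (c), note that $\log\psi(v)=-\kappa_1v-\kappa_2v^2/2+O(v^3)$, where $\kappa_1=-\psi'(0)>0$ and $\kappa_2=\psi'(0)^2-\psi''(0)>0$. So, as $m\to\infty$,
\[
(m\kappa_2)^{-k/2}P_{k,m}\big(m\kappa_1+y\sqrt{m\kappa_2}\big)
\]
converges to the coefficient of $v^k$ in $e^{yv-v^2/2}$. That is a Hermite polynomial, with $k$ simple real zeros. Thus $P_{k,m}$ has $k$ distinct positive zeros for all large $m$. By \eqref{poly}, relation \eqref{dde} holds for the $P_{k,m}$ on an open set of $(x,m)$, and hence identically. It can be written as
\[
\big(x^{\alpha m-k}P_{k,m}(x)\big)'=\alpha m\,x^{\alpha m-k-1}P_{k,m-1}(x+1),\qquad x>0.
\]
When $\alpha m>k$, the function being differentiated also vanishes at $0$. Rolle's theorem then passes the property of having $k$ distinct positive zeros from $P_{k,m}$ to $P_{k,m-1}$. So that property holds for every $m>k/\alpha-1$. Now replace $k$ by $k+1$, take $m=(k+1)/\alpha-r$ with $0<r<1$, and use \eqref{poly}. This gives (c).

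\medskip\noindent{\it Step 6: Property (d).}\
By \eqref{Lam} and \eqref{dw}, for $0<s<1$,
\begin{align*}
H_r(s)&=\frac{c^{s/\alpha}}{\Gamma(s)}\int_0^\infty u^{s-1}e^{-u}\,\Psi(u)^{-r-1-s/\alpha}\,\rmd u\\
&=\frac{c^{s/\alpha}\,\Gamma(1-s)}{2\pi\rmi}\int_{\mathcal C}e^v\,v^{s-1}\psi(v)^{-r-1-s/\alpha}\,\rmd v,
\end{align*}
where $\mathcal C$ is Hankel's contour around $(-\infty,0]$, taken inside $\re v\le\gamma$. The last integral is entire in $s$, so the formula holds for all $s<1$. Put $s=-\sigma$, where $\sigma=\alpha(r+m)$ and $m>0$. The bound following \eqref{gdef} allows $\mathcal C$ to be opened out to the line $\re v=\gamma$. Using also \eqref{at0}, we get
\[
H_r(-\sigma)=c^{-\sigma/\alpha}\,\Gamma(1+\sigma)\,g_{\sigma,m-1}(1)
=-\frac rm\,c^{-\sigma/\alpha}\,\Gamma(1+\sigma)\,g_{\sigma,m}(0).
\]
If $X_k(r,m)=0$, the RHS vanishes.

\medskip\noindent{\it Step 7: Property (e).}\
Suppose that $X_k(r,m)=0$ with $k\ge2$. Put $\sigma=\alpha(r+m)$, $d=\lceil m\rceil$, $g=g_{\sigma,m}$ and $\varphi=g_{\sigma,m-1}$. Then $g$ has $k$ positive zeros and $d-k-1$ negative ones, and $\varphi(1)=0$ by \eqref{at0}. From \eqref{dde},
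\[
\big(|x|^{-\eta}g(x)\big)'=\alpha m\,\sgn(x)\,|x|^{-\eta-1}\varphi(x+1),\qquad x\ne0,
\]
and $|x|^{-\eta}g(x)\to0$ as $x\downarrow\ell_m$. By Rolle's theorem, $\varphi$ has at least $k-1$ zeros in $(1,\infty)$ and at least $d-k-1$ in $(\ell_{m-1},1)$. With the zero at $1$, these account for all its $d-1$ zeros. Hence $x_k(\sigma,m-1)=1$.

Next, in \eqref{gdef} write $\psi^m=\psi\cdot\psi^{m-1}$ and insert \eqref{Psi} for the first factor. Since $\int_0^1|e^{vz}-1|z^{-\alpha-1}\rmd z=O(|v|^\alpha)$ on the contour, Fubini's theorem applies and gives
\[
0=g(0)=\varphi(0)+\alpha\int_0^1\big(\varphi(0)-\varphi(z)\big)z^{-\alpha-1}\rmd z.
\]
If $t_k(\sigma,m-1)\le0$, then $\varphi$ would be strictly monotone on $[0,1]$ with $\varphi(1)=0$. The two terms on the RHS would then be nonzero and of the same sign. So $t_k(\sigma,m-1)>0$.

Finally apply \eqref{Isign} with $h=\varphi'$, which is continuous on $(0,\infty)$, and $\delta=1-\alpha$. Comparing transforms, $I^{1-\alpha}\varphi'=g_{\sigma-\alpha,m-1}$ a.e., and hence everywhere on $(0,\infty)$ by continuity. So $g_{\sigma-\alpha,m-1}$ has sign $(-1)^j$ at the positive points $t_j(\sigma,m-1)$, $1\le j\le k$, and it is positive near $+\infty$. It therefore has at least $k$ positive zeros. As $\sigma-\alpha=\alpha(r+m-1)$, this says that
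\[
X_{k-1}(r,m-1)=x_k(\sigma-\alpha,m-1)>0,
\]
which is (e).
\halmos

\end{document}
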